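# Asynchronous Greedy Coordinate Descent under an Error Bound: An Õ(N(κ + χ²)) Rate That Is Nearly Tight for Large Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study asynchronous greedy coordinate descent (Asy-GCD) on smooth convex problems with bound constraints or a separable convex regularizer. The $N$ variables form $n$ blocks of size $m$. Each update draws a block and moves a coordinate whose projected gradient step is longest, up to a constant factor. Let $\kappa$ be the global error bound constant, and let $\chi=L/L_{\max}$ be the ratio of the full to the coordinate Lipschitz constant. Assume that the blocks are drawn independently of the stale reads and that the staleness is at most $\sqrt n\,L_{\max}/(3L_{\rm res})$.

We prove that the expected squared distance to the solution set decays as $2^{-k/K}$, up to a polynomial prefactor, with $K=O(N(\kappa+\chi^2\log^2N))$. For blocks of size at least $\chi^3$, both terms are necessary up to logarithms, even without staleness. The original analysis of Asy-GCD states a halving time of order $n\kappa^2\chi$ for staleness $O(n^{1/4})$. We show that this statement fails, even with $N$ in place of $n$.

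## 1 Introduction

Greedy coordinate descent is attractive when the whole gradient is cheap to maintain, as in kernel SVM training. You et al. [1] parallelized it as Asy-GCD. Each worker draws a block, finds the largest projected partial derivative in that block from a possibly outdated read, and updates that coordinate.

Their main result (Theorem 2 of [1]) assumes a global error bound with constant $\kappa$, at least six blocks, and staleness $T$ with $T(T+1)\le\sqrt nL_{\max}/(4\mathrm eL_{\rm res})$. It states that

$$\mathbb E f(x_k)-f^*\le\Big(1-\frac{2b}{n\kappa^2\chi}\Big)^k(f(x_0)-f^*),\qquad b=\Big(2+\frac{L_T^2}{18\sqrt nL_{\max}L_{\rm res}}\Big)^{-1},\tag{1}$$

where $L_T\le L$ is another Lipschitz constant.

Three steps in the proof of (1) are not valid in general. A factor $1/N$ multiplying a negative quantity is replaced by $1/n$. The selected coordinate is treated as the one with the largest model decrease. The objective gap is bounded by $\frac L2\operatorname{dist}(x,X^*)^2$, although the gradient need not vanish at a constrained solution.

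The first step costs only a factor $m$, but the other two conceal a real difficulty. A coordinate near its bound can have a huge derivative and a short step. It may carry almost all of the objective gap and still be passed over for a long time.

We analyze the same algorithm, with the same step size and error bound. Our contributions are as follows.

- **An additive rate.** If the steps used for selection and for updating differ by a constant factor, the halving time is $O(N(\kappa+\chi^2\log^2N))$. It is linear in $\kappa$, and $\kappa$ is not multiplied by $\chi$. The term $N\kappa$ can be replaced by a block quantity that is never larger and can be smaller by a factor of order $m$.
- **Larger staleness.** The rate holds for $T\le\sqrt nL_{\max}/(3L_{\rm res})$, which is of the order of the square of the range in [1].
- **A lower bound.** There are strongly convex box-constrained problems with $\kappa=8$ and blocks of size of order $\chi^3$ on which Asy-GCD needs $\Omega(N\chi^2)$ updates to halve the root mean square distance to the solution.

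Section 2 reviews earlier work, Section 3 states the results, and Section 4 applies them to kernel SVM. The proofs are in the appendix.

## 2 Related Work

**Greedy coordinate descent.** Tseng and Yun [5] studied selection by longest step (GS-r) and by largest model decrease (GS-q). The rule of Asy-GCD is of the first kind. Nutini et al. [6] explained the advantage of greedy selection through the $\ell_1$ norm. They showed that proximal GS-q matches the rate of random selection, and gave one-step counterexamples to the same claim for GS-r. Mixed norms for random-then-greedy selection appear in Lu and Mazumder [8].

Karimireddy et al. [7] obtained $\ell_1$ rates for strongly convex lasso and box problems by analyzing steepest-slope selection. Their arXiv version states the box result for GS-r as well. Our Theorem 2(b), with one block, shows that such a rate cannot hold for the unmodified GS-r rule if ties may be broken arbitrarily.

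**Asynchronous coordinate descent.** For uniformly random coordinates and composite objectives, Liu and Wright [2] allowed staleness of order $n^{1/4}$. Cheung, Cole and Tao [3] reached order $\sqrt n$ by amortizing staleness errors against progress, and we borrow that idea. They also treat reads that depend on the coordinate drawn, and prove their range tight in that model [4]. We do not improve on their results when $m=1$. Recent work on asynchronous linear solvers [15, 16] includes residual-weighted sampling, but has no constraints, so the difficulty above does not arise.

**Error bounds.** Linear convergence under error bounds goes back to Luo and Tseng [9]. Wang and Lin [10] proved global versions that cover the SVM dual. Drusvyatskiy and Lewis [11] obtained rates linear in the error bound constant for the full proximal gradient method. For cyclic coordinate descent, see [12, 17]. In [12], logarithmic factors arise from triangular truncation. Ours come from a related tool, the dyadic argument behind the Rademacher–Menshov inequality [13].

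## 3 Asynchronous Greedy Coordinate Descent

We consider

$$\min_{x\in\mathbb R^N}F(x):=f(x)+h(x),\qquad h(x)=\sum_{i=1}^Nh_i(x_i).$$

Here $f$ is convex and differentiable on $\mathbb R^N$, each $h_i$ is closed, proper and convex, and the solution set $X^*$ is nonempty. Write $\Omega=\operatorname{dom}h$, and let $F^*$ be the optimal value. The setting of [1] is the *box case*, in which each $h_i$ is the indicator of a closed interval.

**Notation.** The coordinates are partitioned into blocks $S_1,\dots,S_n$ of size $m$. The norm $\|\cdot\|$ and the distance $\operatorname{dist}$ are Euclidean. We also use the dual pair of norms

$$\|z\|_B^2=\sum_{b=1}^n\|z_{S_b}\|_1^2,\qquad\|z\|_*^2=\sum_{b=1}^n\|z_{S_b}\|_\infty^2 .$$

They satisfy $\|z\|_*\le\|z\|\le\sqrt m\|z\|_*$ and $\|z\|\le\|z\|_B\le\sqrt m\|z\|$. For a step size $\gamma$, put

$$d(x,g)=\operatorname{prox}_{\gamma h}(x-\gamma g)-x,\qquad d(x)=d(x,\nabla f(x)).$$

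Thus $d(x)=0$ exactly when $x\in X^*$.

> **Algorithm 1 (Asy-GCD with selection quality $\alpha\in(0,1]$).** Start at $x_0\in\Omega$. For $k=0,1,\dots$:
>
> 1. Draw $b_k$ uniformly from $\{1,\dots,n\}$.
> 2. Let $\hat x_k$ be the point read from memory, and let $\hat d_k=d(x_k,\nabla f(\hat x_k))$. Choose $i_k\in S_{b_k}$ with $|\hat d_{k,i_k}|\ge\alpha\max_{i\in S_{b_k}}|\hat d_{k,i}|$.
> 3. Set $x_{k+1}=x_k+\delta_ke_{i_k}$, where $\delta_k=\hat d_{k,i_k}$.

In the box case, *projected gradient selection with parameter $\eta>0$* maximizes the score

$$\big|\big(P_\Omega(x_k-\eta\nabla f(\hat x_k))-x_k\big)_i\big|$$

over the block. The score is the smaller of $\eta|\nabla_if(\hat x_k)|$ and the room left in the descent direction. This rule is therefore an instance of Algorithm 1 with $\alpha=\min\{\eta/\gamma,\gamma/\eta\}$. The choice $\eta=\gamma$ is GS-r and has $\alpha=1$. The usual projected gradient, $\eta=1$, has $\alpha=1/3$ when $L_{\max}=1$ and $\gamma=1/3$.

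**Definition 1 (Lipschitz constants).** The positive numbers $L_{\max},L_{\rm res},L$ satisfy, for all $x,y,i,t$,

$$|\nabla_if(x+te_i)-\nabla_if(x)|\le L_{\max}|t|,\qquad\|\nabla f(x+te_i)-\nabla f(x)\|\le L_{\rm res}|t|,$$

$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|.$$

They need not be the smallest such numbers. We take $L_{\max}\le L_{\rm res}\le L\le NL_{\max}$, as holds for the smallest ones. Throughout, $\gamma=1/(3L_{\max})$ and $\chi=L/L_{\max}$.

**Assumption 1 (Global error bound).** For all $x\in\Omega$, $\operatorname{dist}(x,X^*)\le\kappa\|d(x)\|$.

Let $\kappa_B$ be the smallest constant such that

$$\min_{x^*\in X^*}\|x-x^*\|_B\le\kappa_B\|d(x)\|_*\qquad\text{for all }x\in\Omega.\tag{2}$$

The norm inequalities give $\kappa_B\le m\kappa$, that is, $n\kappa_B\le N\kappa$.

**Assumption 2 (Bounded staleness and independence).** As in [1, 2],

$$\hat x_k=x_k-\sum_{j\in J(k)}(x_{j+1}-x_j),\qquad J(k)\subseteq\{j\ge0:k-T\le j<k\}.$$

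The block $b_k$ is independent of the history $\mathcal F_k$. This history includes the earlier updates, the set $J(k)$, and the coordinate that would be selected in each block.

By Lemma 1 below, $\nabla f$ takes a single value $g^*$ on $X^*$.

**Theorem 1 (Convergence).** *Let Assumptions 1 and 2 hold with*

$$T\le\frac{\sqrt n\,L_{\max}}{3L_{\rm res}}.\tag{3}$$

*Let $K$ be a power of two such that*

$$K\ge2^{14}\alpha^{-2}\Phi,\qquad\Phi:=n\kappa_B+\alpha^{-1}N\chi^2\log_2^2(2K).\tag{4}$$

*Then, for every $k\ge0$, Algorithm 1 satisfies*

$$\mathbb E\|d(x_k)\|_*^2\le K\,2^{-k/K}\|d(x_0)\|_*^2,\qquad\mathbb E\operatorname{dist}(x_k,X^*)^2\le K^4\,2^{-k/K}\operatorname{dist}(x_0,X^*)^2.\tag{5}$$

*In the box case with $g^*=0$, the same holds with $\Phi:=n\kappa_B+N\chi$.*

Since $\chi\le N$, for fixed $\alpha$ and $N\ge2$ condition (4) is met by some

$$K=O\big(n\kappa_B+N\chi^2\log^2N\big)=O\big(N(\kappa+\chi^2\log^2N)\big).$$

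This number depends on neither $T$ nor $g^*$. The guarantee per update is therefore the same throughout the range (3), which contains the range of [1].

In the box case,

$$f(x)-f^*\le\|g^*\|\operatorname{dist}(x,X^*)+\tfrac L2\operatorname{dist}(x,X^*)^2 .$$

So (5) also bounds the expected objective gap by a quantity that halves at least every $2K$ updates. When $g^*=0$, which is the case in which the last step of the proof in [1] is justified, our halving time is $O(N(\kappa+\chi))$.

The constant $\kappa_B$ records the benefit of greedy selection. Take an unconstrained diagonal quadratic with curvatures $1/m,1,\dots,1$ in each block. Then $\kappa=3m$ and $\kappa_B\le6m$. Theorem 1 gives $K=O(N\log^2N)$, whereas uniform coordinate sampling has halving time of order $Nm$.

**Theorem 2 (Lower bounds).** *Consider the box case with $T=0$ and any $n\ge1$.*

*(a) For every $m$ and every $\kappa\ge3$, there is an instance with $L=L_{\max}=1$ and error bound constant $\kappa$ on which every selection rule satisfies*

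$$\frac{\operatorname{dist}(x_k,X^*)^2}{\operatorname{dist}(x_0,X^*)^2}=\frac{f(x_k)-f^*}{f(x_0)-f^*}\ge(1-1/\kappa)^{2k/N}\qquad\text{for all }k.$$

*(b) Let $\ell\ge32$ be a power of two and let $m\ge7\ell^3/256$. There is a smooth, strongly convex instance with $L_{\max}=3$, $L=7\ell+2$, $\kappa=8$ and $x_0\notin X^*$ on which projected gradient selection with any $\eta\ge3\gamma$, including $\eta=1$, satisfies*

$$\mathbb E\operatorname{dist}(x_k,X^*)^2\ge\tfrac14\operatorname{dist}(x_0,X^*)^2\qquad\text{for all }k\le N\ell^2/2^{13},$$

*however ties are broken. For every $\eta\ge\gamma$, the same holds on a quadratic instance under a suitable tie-breaking rule.*

*(c) For $m=2$ and any $k$ and $\eta$, there is an instance with $L=L_{\max}=1$ and $\kappa=3$ on which projected gradient selection has $f(x_k)-f^*\ge\frac23(f(x_0)-f^*)>0$.*

Suppose that $\kappa\ge8$ and $m\ge\chi^3$, and fix $\eta/\gamma\ge1$. By (a), (b) and Theorem 1, the worst-case number of updates needed to reduce the expected squared distance by a factor of five is

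$$N(\kappa+\chi^2)\quad\text{up to logarithmic factors.}$$

For the lower bound, take the largest $\ell$ with $(7\ell+2)/3\le\chi$. If there is none, then $\chi$ is bounded and (a) suffices.

Part (a) with $\kappa=3$ contradicts (1) once $m\ge9$. On that instance (1) gives a ratio of at most $\mathrm e^{-k/(10n)}$, while the true ratio is at least $\mathrm e^{-0.82k/N}$. Part (b) rules out a halving time $O(N\kappa^2\chi)$ for the distance, even with a prefactor polynomial in $N$. Part (c) explains why Theorem 1 is stated for distances: the relative objective gap has no rate in terms of these parameters alone.

## 4 Application to Kernel SVM

The SVM dual minimizes $\frac12x^\top Qx-\mathbf 1^\top x$ over $[0,C]^N$. Suppose that the kernel matrix has unit diagonal, as the Gaussian kernel does. Then $L_{\max}=1$, $\chi=\lambda_{\max}(Q)$, and $L_{\rm res}$ is the largest column norm of $Q$. Assumption 1 holds by [10], and selection with $\eta=1$ has $\alpha=1/3$.

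If $Q\succeq\mu I$ with $\mu>0$, then $\kappa$ can be made explicit. Put $z=x-x^*$ and $d=d(x)$. Summing (7) below over the coordinates gives

$$z^\top Qz\le3\|d\|\|z\|+\|Qz\|\|d\|.$$

Since $\|Qz\|^2\le\chi\,z^\top Qz$, it follows that $\mu\|z\|^2\le6\|d\|\|z\|+\chi\|d\|^2$. Hence one may take $\kappa=6/\mu+\sqrt{\chi/\mu}$. Under Assumption 2 and (3), Theorem 1 then applies with

$$K=O\big(N(\mu^{-1}+\lambda_{\max}(Q)^2\log^2N)\big).$$

This covers randomly drawn blocks. It does not cover an implementation in which each thread permanently owns one block.

## 5 Conclusions

Under a global error bound and the independent staleness model, Asy-GCD with constant selection quality has halving time $\tilde O(N(\kappa+\chi^2))$ for staleness up to order $\sqrt nL_{\max}/L_{\rm res}$. The bound is nearly tight for blocks of size at least $\chi^3$. We leave open the exact dependence on $\chi$ for smaller blocks, and whether the logarithms are needed.

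## References

[1] Y. You, X. Lian, J. Liu, H.-F. Yu, I. S. Dhillon, J. Demmel, C.-J. Hsieh. Asynchronous parallel greedy coordinate descent. NIPS, 2016.

[2] J. Liu, S. J. Wright. Asynchronous stochastic coordinate descent: parallelism and convergence properties. SIAM J. Optim., 2015.

[3] Y. K. Cheung, R. Cole, Y. Tao. Fully asynchronous stochastic coordinate descent: a tight lower bound on the parallelism achieving linear speedup. arXiv:1811.03254.

[4] Y. K. Cheung, R. Cole, Y. Tao. Parallel stochastic asynchronous coordinate descent: tight bounds on the possible parallelism. arXiv:1811.05087.

[5] P. Tseng, S. Yun. A coordinate gradient descent method for nonsmooth separable minimization. Math. Program., 2009.

[6] J. Nutini, M. Schmidt, I. H. Laradji, M. Friedlander, H. Koepke. Coordinate descent converges faster with the Gauss-Southwell rule than random selection. ICML, 2015. arXiv:1506.00552.

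[7] S. P. Karimireddy, A. Koloskova, S. U. Stich, M. Jaggi. Efficient greedy coordinate descent for composite problems. AISTATS, 2019. arXiv:1810.06999.

[8] H. Lu, R. Mazumder. Randomized gradient boosting machine. SIAM J. Optim., 2020.

[9] Z.-Q. Luo, P. Tseng. Error bounds and convergence analysis of feasible descent methods: a general approach. Ann. Oper. Res., 1993.

[10] P.-W. Wang, C.-J. Lin. Iteration complexity of feasible descent methods for convex optimization. JMLR, 2014.

[11] D. Drusvyatskiy, A. S. Lewis. Error bounds, quadratic growth, and linear convergence of proximal methods. Math. Oper. Res., 2018.

[12] R. Sun, M. Hong. Improved iteration complexity bounds of cyclic block coordinate descent for convex problems. NIPS, 2015.

[13] B. S. Kashin, A. A. Saakyan. *Orthogonal Series*. AMS, 1989.

[14] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

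[15] E. Coleman. Residual-weighted randomized Jacobi: sharpened bounds via residual concentration and asynchronous extension. arXiv:2606.01232.

[16] E. Carson, Y. Ma. Asynchronous Jacobi and randomized Gauss–Seidel methods in shared and distributed memory: a unified convergence-rate analysis. arXiv:2609.15605.

[17] E. Gladin, E. Ibodova. Boundary geometry and global rates of cyclic coordinate descent for SVM duals. arXiv:2609.39240.

## A Appendix

The proof of Theorem 1 bounds the total squared movement in a time window by the residual at the start of the window. Lemma 3 removes from the objective the part of the gap held by coordinates with short steps. The price is a term involving the largest deviation of each partial derivative from its optimal value during the window. Lemma 4 controls that term, using Lemmas 1 and 2.

**Definition 2.**

1. Put $u(x)=\nabla f(x)-g^*$ and $\xi_k=\nabla f(\hat x_k)-\nabla f(x_k)$. Define the deterministic numbers
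$$a_k=\mathbb E\delta_k^2,\qquad r_k=\frac1n\mathbb E\|d(x_k)\|_*^2,\qquad\epsilon_k=\frac{\gamma^2}n\mathbb E\|\xi_k\|^2 .$$
They are finite because each $x_k$ is a bounded random variable.
2. For an interval $I$ of iteration indices, $a(I)$, $r(I)$ and $\epsilon(I)$ denote sums over $I$. Let $I^-$ be $I$ together with the $T$ indices preceding it, omitting negative ones.
3. The vector $U^I$ has entries $U^I_i=\max_{k\in I}|u_i(x_k)|$.

We first record the effect of staleness. By Assumption 2, $\|\xi_k\|\le L_{\rm res}\sum_{j\in J(k)}|\delta_j|$. By Cauchy–Schwarz, and because each $j$ lies in at most $T$ of the windows $[k-T,k)$,

$$\epsilon(I)\le\frac{\gamma^2L_{\rm res}^2T^2}{n}\,a(I^-).$$

Independence of $b_k$ gives $\mathbb E\|\hat d_k\|_*^2\le na_k/\alpha^2$ and $\gamma^2\mathbb E\xi_{k,i_k}^2\le\epsilon_k$. The proximal map is nonexpansive, so $\|d(x_k)\|_*\le\|\hat d_k\|_*+\gamma\|\xi_k\|$. Hence $r_k\le2a_k/\alpha^2+2\epsilon_k$. Under (3) we obtain

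$$\epsilon(I)\le\frac{a(I^-)}{81},\qquad r(I)\le\frac{4a(I^-)}{\alpha^2}.\tag{6}$$

**Lemma 1.** *For all $x,y\in\Omega$,*

$$\|\nabla f(x)-\nabla f(y)\|^2\le7L^2\,\|d(x)-d(y)\|_*\,\|x-y\|_B .$$

*Proof.* Write $z=x-y$, $g=\nabla f(x)-\nabla f(y)$ and $w=d(x)-d(y)$. Put $A=\sum_i|w_i||z_i|$, so that $A\le\|w\|_*\|z\|_B$.

We have $-\nabla_if(x)-d_i(x)/\gamma\in\partial h_i(x_i+d_i(x))$, and likewise at $y$. Monotonicity of $\partial h_i$ gives

$$(\gamma g_i+w_i)(z_i+w_i)\le0 .\tag{7}$$

If $|z_i|>|w_i|$, then $z_i+w_i$ has the sign of $z_i$, so $g_iz_i\le|w_i||z_i|/\gamma$. Otherwise $z_i^2\le|w_i||z_i|$. Applying Cauchy–Schwarz to the coordinates of the second kind,

$$\langle g,z\rangle\le A/\gamma+\|g\|\sqrt A .$$

A convex function with $L$-Lipschitz gradient satisfies $\|g\|^2\le L\langle g,z\rangle$ [14, Theorem 2.1.5]. Therefore

$$\|g\|^2\le LA/\gamma+\tfrac12\|g\|^2+\tfrac12L^2A .$$

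Since $1/\gamma\le3L$, this yields $\|g\|^2\le7L^2A$. □

**Lemma 2.** *Let $D$ be a deterministic interval of indices, and let $s,t\in D$ be deterministic. Then*

$$\mathbb E\|x_t-x_s\|_B^2\le2\big(1+|D|/n\big)\,a(D).$$

*Proof.* Let $\delta_k(b)$ be the step that would be taken if $b_k=b$. It is $\mathcal F_k$-measurable, and $a_k=\frac1n\sum_b\mathbb E\delta_k(b)^2$. For each block,

$$\|(x_t-x_s)_{S_b}\|_1\le\sum_{k\in D}\Big(\mathbf 1_{\{b_k=b\}}-\frac1n\Big)|\delta_k(b)|+\frac1n\sum_{k\in D}|\delta_k(b)| .$$

The first sum consists of martingale differences, so its second moment is at most $\frac1n\sum_{k\in D}\mathbb E\delta_k(b)^2$. The second term has second moment at most $\frac{|D|}{n^2}\sum_{k\in D}\mathbb E\delta_k(b)^2$. Square, take expectations and sum over $b$. □

**Lemma 3.** *Let $I=\{s,\dots,t-1\}$ and $d=d(x_s)$. On every sample path,*

$$\sum_{k\in I}\delta_k^2\le2\kappa_B\|d\|_*^2+\|d\|^2+4\gamma\|U^I\|\|d\|+3\gamma^2\sum_{k\in I}\xi_{k,i_k}^2 .$$

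*Proof.* We follow an auxiliary point $x_k+v_k$ whose offset $v_k$ can only shrink. Set $v_s=d$. At iteration $k$, with $i=i_k$, let

$$c_k=\begin{cases}\operatorname{sign}(\delta_k)\min\{|\delta_k|,|v_{k,i}|\}&\text{if }\delta_kv_{k,i}>0,\\0&\text{otherwise,}\end{cases}\qquad v_{k+1}=v_k-c_ke_i .$$

Then

$$|\delta_k-c_k|\le|\delta_k|,\qquad\sum_{k\in I:\,i_k=i}|c_k|\le|d_i| .\tag{8}$$

Define

$$G_k=f(x_k)+\langle g^*,v_k\rangle+h(x_k+v_k)-F^* .$$

For $x^*\in X^*$, convexity of $f$ and the inclusion $-g^*\in\partial h(x^*)$ give

$$G_k\ge\langle g^*,x_k+v_k-x^*\rangle+h(x_k+v_k)-h(x^*)\ge0 .$$

*One update.* Write $y=x_{k,i}+v_{k,i}$. The new value of this coordinate of the auxiliary point is $y^+=y+\delta_k-c_k$. It lies between $y$ and $x_{k+1,i}$. Indeed, if $\delta_kv_{k,i}>0$, it equals one of these two points. Otherwise $\delta_k+v_{k,i}$ lies between $v_{k,i}$ and $\delta_k$.

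Thus $y^+=y+\lambda(x_{k+1,i}-y)$ for some $\lambda\in[0,1]$, and the auxiliary point stays in $\Omega$. The number $p=-\nabla_if(x_k)-\xi_{k,i}-\delta_k/\gamma$ belongs to $\partial h_i(x_{k+1,i})$. Hence

$$h_i(y^+)-h_i(y)\le\lambda\big(h_i(x_{k+1,i})-h_i(y)\big)\le p\,(\delta_k-c_k).$$

Also $f(x_{k+1})-f(x_k)\le\nabla_if(x_k)\delta_k+\delta_k^2/(6\gamma)$. Adding these two bounds and the change $-g_i^*c_k$ of the linear term,

$$\begin{aligned}\gamma(G_{k+1}-G_k)&\le\gamma u_i(x_k)c_k-\gamma\xi_{k,i}(\delta_k-c_k)-\tfrac56\delta_k^2+\delta_kc_k\\&\le\gamma U_i^I|c_k|-\tfrac12\delta_k^2+\tfrac32c_k^2+\tfrac32\gamma^2\xi_{k,i}^2 .\end{aligned}\tag{9}$$

The second line uses $|\delta_k|\,|w|\le\delta_k^2/6+3w^2/2$ twice. Summing over $I$, and using (8) and $G_t\ge0$,

$$\tfrac12\sum_{k\in I}\delta_k^2\le\gamma G_s+\gamma\|U^I\|\|d\|+\tfrac32\|d\|^2+\tfrac32\gamma^2\sum_{k\in I}\xi_{k,i_k}^2 .\tag{10}$$

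*The initial value.* Let $x^*$ attain the minimum in (2) for $x=x_s$, and put $g=\nabla f(x_s)$. By convexity,

$$f(x_s)-f(x^*)\le\langle g,x_s-x^*\rangle,\qquad h(x_s+d)-h(x^*)\le\langle-g-d/\gamma,\,x_s+d-x^*\rangle .$$

Consequently,

$$\gamma G_s\le-\langle d,x_s+d-x^*\rangle-\gamma\langle u(x_s),d\rangle\le\kappa_B\|d\|_*^2-\|d\|^2+\gamma\|u(x_s)\|\|d\| .\tag{11}$$

Substitute (11) into (10) and use $\|u(x_s)\|\le\|U^I\|$. □

**Lemma 4.** *Assume (3) and (4), and put $q=\log_2(2K)$. Every deterministic interval $I$ of length $2K$ satisfies*

$$\big(\mathbb E\|U^I\|^2\big)^{1/2}\le8qL\sqrt{a(I^-)/\alpha}.$$

*Proof.* For $0\le j\le q$, let $\mathcal D_j$ be the partition of $I$ into consecutive intervals of length $2^j$. For each such interval $D$, let $t(D)$ be the first index minimizing $r_k$ over $D$. These indices are deterministic, and $r_{t(D)}\le r(D)/|D|$.

If $D$ has halves $D'$ and $D''$, then $t(D)$ is one of $t'=t(D')$ and $t''=t(D'')$. Put

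$$\Delta_D=\nabla f(x_{t'})-\nabla f(x_{t''}).$$

If $|D|\le n$, Lipschitz continuity and Lemma 2 give $\mathbb E\|\Delta_D\|^2\le4L^2a(D)$.

If $|D|>n$, then

$$\mathbb E\|x_{t'}-x_{t''}\|_B^2\le\frac{4|D|}na(D),\qquad\mathbb E\|d(x_{t'})-d(x_{t''})\|_*^2\le2n(r_{t'}+r_{t''})\le\frac{4n}{|D|}r(D).$$

The length $|D|$ cancels in the product. Lemma 1 and Cauchy–Schwarz therefore give $\mathbb E\|\Delta_D\|^2\le28L^2\sqrt{a(D)r(D)}$.

In either case, Cauchy–Schwarz and (6) show that, for each $1\le j\le q$,

$$\sum_{D\in\mathcal D_j}\mathbb E\|\Delta_D\|^2\le56L^2a(I^-)/\alpha .\tag{12}$$

At the top level, apply Lemma 1 to $x_{t(I)}$ and a solution attaining the minimum in (2). By (6) and (4),

$$\mathbb E\|u(x_{t(I)})\|^2\le7L^2n\kappa_B\,r_{t(I)}\le\frac{14L^2n\kappa_B}{\alpha^2K}a(I^-)\le\frac{L^2}4a(I^-).\tag{13}$$

Every $k\in I$ determines a chain $\{k\}=D_0\subset\dots\subset D_q=I$ with $D_j\in\mathcal D_j$. The gradients at $x_{t(D_{j-1})}$ and $x_{t(D_j)}$ differ by $0$ or $\pm\Delta_{D_j}$. Hence, for every coordinate $i$,

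$$U_i^I\le|u_i(x_{t(I)})|+\sum_{j=1}^q\Big(\sum_{D\in\mathcal D_j}\Delta_{D,i}^2\Big)^{1/2}.$$

Apply the triangle inequality for the norm $(\mathbb E\|\cdot\|^2)^{1/2}$, followed by (12), (13) and $\frac12+\sqrt{56}\,q\le8q$. □

### Proof of Theorem 1

*One window.* Let $I=[s,s+2K)$ with $s$ deterministic, and write $Z=a(I)$ and $Z'=a(I^-)$. Take expectations in Lemma 3. Using $\mathbb E\|d(x_s)\|^2\le Nr_s$, Cauchy–Schwarz, Lemma 4 and (6), we get

$$Z\le(2n\kappa_B+N)r_s+\tfrac{32}3q\chi\sqrt{Nr_sZ'/\alpha}+\tfrac1{27}Z' .$$

The middle term is at most $Z'/16+456\,q^2\chi^2Nr_s/\alpha$. Thus

$$Z\le457\,\Phi r_s+Z'/8 .\tag{14}$$

*The box case with $g^*=0$.* We check (14) for the smaller value of $\Phi$. Now $G_s=f(x_s)-f^*$. Every solution minimizes $f$ on $\mathbb R^N$, so $\|u(x_s)\|^2\le2LG_s$. With $d=d(x_s)$, inequality (11) then gives

$$\gamma G_s\le2\kappa_B\|d\|_*^2+\tfrac23\chi\|d\|^2 .$$

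The derivation of (9) also applies with zero offsets, for which every $c_k=0$ and $G_s$ is unchanged. Summing it and taking expectations gives $Z\le4(n\kappa_B+N\chi)r_s+Z'/27$, which implies (14).

*Contraction.* In both cases, (14) and $K\ge2^{14}\alpha^{-2}\Phi$ imply

$$Z\le\frac{\alpha^2K}{30}\,r_s+\frac17a(I^-\setminus I).\tag{15}$$

Let $W_j=[jK,(j+1)K)$ and $Y_j=a(W_j)$. Note that $T\le\sqrt n\le K/2$. Choose $s$ to minimize $r_s$ over the second half of $W_j$. By (6), $r_s\le8Y_j/(\alpha^2K)$. Moreover, $W_{j+1}\subseteq I$ and $I^-\setminus I\subseteq W_j$. So (15) gives

$$Y_{j+1}\le\Big(\frac8{30}+\frac17\Big)Y_j\le\frac12Y_j .$$

With $s=0$, (15) gives $Y_0\le\alpha^2Kr_0/30$.

For $k\in W_j$, apply (6) to the interval $\{k\}$, with $Y_{-1}=0$:

$$r_k\le\frac4{\alpha^2}(Y_{j-1}+Y_j)\le\frac{12}{\alpha^2}2^{-j}Y_0\le K2^{-k/K}r_0 .$$

This is the first inequality in (5).

For the second, (2) gives $\operatorname{dist}(x_k,X^*)\le\kappa_B\|d(x_k)\|_*$. Nonexpansiveness of the proximal map gives $\|d(x_0)\|_*\le(2+\chi/3)\operatorname{dist}(x_0,X^*)$. Finally, $\kappa_B\le K$ and $(2+\chi/3)^2\le6N\chi\le K$. □

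### Proof of Theorem 2

**Part (a).** Take $f(x)=\frac3{2\kappa}\|x\|^2$, $\Omega=\mathbb R^N$ and $x_0=\mathbf 1$. Then $d(x)=-x/\kappa$, and each update multiplies one coordinate by $1-1/\kappa$. The inequality between arithmetic and geometric means gives $\|x_k\|^2\ge N(1-1/\kappa)^{2k/N}$.

**Part (b).** Here $\gamma=1/9$. Let $M=(\ell/16)^2$, and let $H$ be the $M\times M$ Sylvester–Hadamard matrix. Then $HH^\top=MI$, and each column has at least $M/2$ entries equal to $+1$. A parameter $\omega\in\{0,1\}$ distinguishes the two instances: $\omega=0$ gives the quadratic one, and $\omega=1$ gives the one that needs no tie-breaking.

*Step 1: one component.* A component has $7M\ell=7\ell^3/256$ coordinates of two kinds.

- The *switches* are $x_{c,j}\in[-\omega,1+\omega]$, for $1\le c\le M$ and $1\le j\le\ell$.
- The *drivers* lie in $[0,1+\omega]$. They form groups $V_t^+$ and $V_t^-$ of size $\ell$, for $1\le t\le M$, and groups $V_c^0$ of size $4\ell$, for $1\le c\le M$.

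For a group $V$, put $\sigma(V)=\sum_{i\in V}x_i/(1+\omega)$. Define a linear map $A$ by

$$(Ax)_c=\sum_jx_{c,j}+\sigma(V_c^0)+\frac1{\sqrt M}\sum_tH_{ct}\big(\sigma(V_t^-)-\sigma(V_t^+)\big),$$

and set

$$f_0(x)=\tfrac12\|Ax\|^2+\tfrac12\|x\|^2+\sum_{c,j}(8-j)x_{c,j}-W\sum_{i\text{ driver}}x_i .$$

Choose $W$ so that every driver derivative is at most $-19$ throughout the box. The columns of $A$ have norm at most $1$, and $AA^\top\preceq7\ell I$. Thus $I\preceq\nabla^2f_0\preceq(7\ell+1)I$, and the diagonal entries of $\nabla^2f_0$ are at most $2$.

*Step 2: a long schedule.* Start at $0$. For $t=1,\dots,M$, make the following moves, one coordinate at a time.

1. Move the drivers in $V_t^+$ to their upper bound.
2. For each $c$ with $H_{ct}=1$, move $x_{c,1},\dots,x_{c,\ell}$, in this order, from $0$ to $1$.
3. Move the drivers in $V_t^-$ to their upper bound.
4. For the same $c$, move $x_{c,\ell},\dots,x_{c,1}$, in this order, back to $0$.

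In stage 2, the drivers contribute $-\ell/\sqrt M=-16$ to $(Ax)_c$. Just before $x_{c,j}$ moves, its derivative is therefore $(j-1)-16+(8-j)=-9$. In stage 4, the drivers contribute $0$, and the derivative is $j+1+(8-j)=9$.

So every scheduled move is exactly a projected gradient step of size $\gamma$. Each move strictly decreases $f_0$, so the points visited are distinct integer points. There are at least $M^2\ell$ moves, and no driver in a group $V_c^0$ ever moves.

Fill a block with $\lfloor m/(7M\ell)\rfloor$ independent components and concatenate their schedules. Give any remaining coordinate the interval $\{0\}$ and the objective term $x_i^2/2$. From now on, $f_0$ is the objective of the whole block. Its schedule has length $K_0\ge mM/14$.

*Step 3: the selection rule follows the schedule.* If $\omega=0$ and $\eta\ge\gamma$, the scheduled coordinate has score $1$, the largest possible. Break ties in its favor and take $f_1=f_0$.

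Now let $\omega=1$ and $\eta\ge3\gamma$. Number the moves $0,\dots,K_0-1$. Let $\tau(i,k)$ be the first time at or after $k$ at which coordinate $i$ is scheduled, or $K_0$ if there is no such time. For a small $\varepsilon>0$, modify the $k$th point of the schedule as follows: shift each switch and each unmoved driver $i$ by $\varepsilon\tau(i,k)$ toward the farther end of its interval. Call the result $x^{(k)}$. The points $x^{(k)}$ and $x^{(k+1)}$ differ only in the scheduled coordinate $i(k)$.

Fix a smooth function $\zeta$ that equals $1$ near $0$ and is supported in the ball of radius $1/4$. Put

$$f_1(x)=f_0(x)+\sum_{k:\ i(k)\text{ is a switch}}\beta_k\,\zeta(x-x^{(k)})\,(x-x^{(k)})_{i(k)} .$$

For small $\varepsilon$, only the $k$th term of the sum can be nonzero near $x^{(k)}$. We may therefore choose $\beta_k$ so that, at each switch move,

$$\nabla_{i(k)}f_1(x^{(k)})=-9\,(x^{(k+1)}-x^{(k)})_{i(k)} .$$

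By Step 2, $\beta_k\to0$ as $\varepsilon\to0$. Take $\varepsilon$ so small that $\varepsilon K_0\le1/100$ and the gradient and Hessian of $f_1-f_0$ have norm at most $1/2$ everywhere.

At $x^{(k)}$, the descent direction of the scheduled coordinate points to the farther end of its interval, and its derivative has magnitude at least $8$. Since $8\eta>2$, its score is $2-\varepsilon k$. Every other switch and every other unmoved driver has score at most $2-\varepsilon(k+1)$. The remaining coordinates have score $0$. Thus $i(k)$ is the unique choice, and its update produces $x^{(k+1)}$.

For both values of $\omega$, the function $f_1$ is $\frac12$-strongly convex and admits $L_{\max}=3$ and $L_{\rm res}=L=7\ell+2$.

*Step 4: the error bound.* Let $x^*$ have all drivers at their upper bounds and all switches at $-\omega$. Fix a feasible $x$. In one component, let $z$ be the driver part of $x-x^*$, extended by zero. Every driver derivative is at most $-18$, so $d_i(x)=-z_i$ on the drivers. Moreover,

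$$(Ax)_c=\sum_jx_{c,j}+4\ell+(Az)_c .$$

Call $c$ *good* if $|(Az)_c|\le\ell$. For good $c$ we have $(Ax)_c\ge2\ell$, so the derivative in $x_{c,j}$ is at least

$$2\ell-1+(8-\ell)-\tfrac12\ge27 .$$

The switch intervals have length at most $3$, so $d_i(x)=x_i^*-x_i$ on these switches as well.

At most $\|Az\|^2/\ell^2\le7\|z\|^2/\ell$ indices $c$ are not good, and each contributes at most $9\ell$ to $\|x-x^*\|^2$. Summing over the components gives

$$\|x-x^*\|^2\le64\|d(x)\|^2 .$$

The same computation gives $d(x^*)=0$. So $x^*$ is the unique solution, and $\kappa=8$ is valid.

*Step 5: random blocks.* Let $f(x)=\sum_bf_1(x_{S_b})$, and start each block at the first point of its schedule (the shifted point if $\omega=1$). The constants are unchanged, and each visit to a block advances its schedule by one move.

The drivers in the groups $V_c^0$ account for at least half of the initial squared distance of a block. The fraction is $4/6$ for $\omega=0$. For $\omega=1$ it is $16/25$ before the shifts, which are at most $1/100$. These drivers do not move during the first $K_0$ visits.

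If $k\le N\ell^2/2^{13}=NM/32$, a given block receives $k/n\le K_0/2$ visits in expectation. By Markov's inequality, it receives at most $K_0$ visits with probability at least $1/2$. Summing over the blocks proves (b).

**Part (c).** Choose $0<\varepsilon<\min\{1/2,\ \eta(2/3)^k\}$. In each block, minimize $\frac12x_1^2+x_2/\varepsilon$ over $\mathbb R\times[0,\varepsilon]$, starting from $(1,\varepsilon)$. Then $d(x)=(-x_1/3,-x_2)$ in each block, so $\kappa=3$ is valid.

During the first $k$ updates, the first coordinate of every block has score at least $\eta(2/3)^k>\varepsilon$. The second coordinate is therefore never selected. The objective gap starts at $3n/2$ and remains at least $n$. □
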